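\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{mathtools,amsthm,amssymb,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\rf}{\mathbf f}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Schoenberg characterization of isotropic positive definite kernels on tuples of vectors, without continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
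\maketitle

\begin{abstract}
Benning and Sch\"olpple characterized the continuous $O(d)$-invariant positive definite kernels on $\R^d$. We replace the single vector by a $k$-tuple of vectors and assume neither continuity nor measurability. For $\max(2k+1,4)\le d\le\infty$, every invariant kernel is uniquely a sum of matrix Gegenbauer series, one for each subspace common to the spans of the two tuples. For $k+3\le d\le 2k$ further terms appear, and we determine them as well. Both thresholds are sharp for every $k\ge2$. The proofs rest on a product rule valid in all unitary representations of $O(d)$, continuous or not. As an application, we obtain a de Finetti theorem for isotropic random functions in finite dimension.

\smallskip\noindent\textbf{Keywords}: positive definite kernels, isotropy, Stiefel harmonics, automatic continuity, de Finetti theorem

\noindent\textbf{2020 MSC}: 42A82, 43A35, 22D10, 33C55, 60G09, 60G60
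\end{abstract}

\section{Introduction}

A function $K\colon\mathbb X\times\mathbb X\to\CC$ is a \emph{positive definite kernel} if every finite matrix $[K(x_i,x_j)]_{i,j}$ is positive semidefinite. For operator-valued functions the same is required of the block matrices. No regularity is part of this definition.

Let $\R^\infty=\ell^2$. For $d\le\infty$ let $O(d)$ be the group of surjective linear isometries of $\R^d$, with the topology of pointwise convergence. For a closed subspace $V$, let $O(V)$ be the subgroup acting trivially on $V^\perp$. We write a tuple of $k$ vectors as a matrix $X\in\R^{d\times k}$ and denote its column span by $\spn X$. An \emph{$l$-frame} is a matrix with $l$ orthonormal columns.

\begin{definition}[Isotropy]
A kernel on $\R^{d\times k}$ is \emph{isotropic} if $K(UX,UY)=K(X,Y)$ for all $U\in O(d)$ and all $X,Y$.
\end{definition}

Such kernels compare ordered point clouds or sequences of tokens. They also describe the higher correlations of an isotropic random function $\rf$ on $\R^d$, since the covariance of $\psi(\rf(x_1),\dots,\rf(x_k))$ is an isotropic kernel on $\R^{d\times k}$.

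Benning and Sch\"olpple \cite[Thm.~2.2]{BS}, building on \cite{Sch,GM}, settled the continuous case for $k=1$. For $2\le d\le\infty$ the kernels are exactly the series
\begin{equation}\label{eq:BS}
K(x,y)=\sum_{n=0}^\infty\alpha_n(\|x\|,\|y\|)\,\hat C_n\Bigl(\frac{x\cdot y}{\|x\|\|y\|}\Bigr).
\end{equation}
Here $\hat C_n$ is the normalized Gegenbauer polynomial of index $(d-2)/2$. The $\alpha_n$ are continuous positive definite kernels, locally uniformly summable on the diagonal, and zero at the origin for $n\ge1$.

We extend this theorem to all $k$ and to arbitrary kernels; see Table~\ref{tab}. For tuples, the discontinuous part is not just a nugget on the diagonal. It has $k$ layers, indexed by the dimension of a subspace shared by $\spn X$ and $\spn Y$. It can be non-measurable, and its form changes at $d=2k$ and again at $d=k+2$.

\begin{table}[h]
\centering\small
\caption{Characterizations of $O(d)$-invariant positive definite kernels.}\label{tab}
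\begin{tabular}{lllll}
Domain & Regularity & Dimension & Form & Reference\\
\toprule
$\mathbb S^{d-1}$ & continuous & $d\ge2$ & $\sum\gamma_n\hat C_n$ & \cite{Sch}\\
$\mathcal X\times\mathbb S^{d-1}$ & continuous in the angle & $d\ge2$ & $\sum\alpha_n(r,s)\hat C_n$ & \cite{GM}\\
$\R^d$ & continuous & $d\ge2$ & \eqref{eq:BS} & \cite{BS}\\
\midrule
$\R^{d\times k}$ & continuous & $d>k$ & one matrix series & Thm.~\ref{thm:cont}\\
$\R^{d\times k}$ & none & $d>2k$, $d\ge4$ & a series per subspace & Thm.~\ref{thm:main}\\
$\R^{d\times k}$ & none & $k+3\le d<\infty$ & a series per block system & Thm.~\ref{thm:blocks}
\end{tabular}
\end{table}

Expansions of \emph{continuous} invariant kernels in irreducible representations go back to Bochner \cite{Boc}. The special functions for frames are the Stiefel harmonics \cite{Gel}, which are used for continuous kernels on tuples in \cite{LMM}. Other multivariate versions of Schoenberg's theorem are in \cite{Mus,KV}. Theorem~\ref{thm:cont} follows by these classical methods, and we include it to show where \eqref{eq:BS} sits. The main contributions are Theorems~\ref{thm:main}, \ref{thm:product}, \ref{thm:blocks} and~\ref{thm:definetti}.

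Earlier work without continuity concerns single vectors. Christensen and Ressel \cite{CR} described the functions that operate entrywise on positive semidefinite matrices of all sizes, a problem in dimension $d=\infty$. Crum \cite{Cru} showed that measurable \emph{stationary} isotropic kernels on $\R^d$, $d\ge2$, are continuous off the diagonal. A rigidity theorem of this kind without measurability was recently proved for the algebraic points of the plane in \cite{OAI}, for use in coloring problems; see \cite{Dav,KKV} for colorings in higher dimensions. We share two tools with \cite{OAI,KKV}: the projection onto continuous vectors, and averaging by invariant means. Those papers rely on translation invariance, which is absent here.

\paragraph*{Outline}
Section~\ref{sec:main} states the characterization and the product rule behind it. Section~\ref{sec:low} treats $d\le2k$ and the sharpness of the thresholds. Examples are in Section~\ref{sec:ex}, and the application to random functions is in Section~\ref{sec:app}. The remaining proofs are collected in Appendix~\ref{sec:proofs}.

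\section{Characterization of isotropic kernels on \texorpdfstring{$\R^{d\times k}$}{tuples}}\label{sec:main}

We need substitutes for the two ingredients of \eqref{eq:BS}, Gegenbauer polynomials and polar coordinates.

Let $0\le l<n\le\infty$. For an irreducible continuous unitary representation $\tau$ of $O(n)$, let $W_\tau$ be the space of vectors fixed by $O((\R^l)^\perp)$. Let $\Lambda(n,l)$ be the countable set of classes with $W_\tau\ne0$. The compression of $\tau(g)$ to $W_\tau$ depends only on the upper left $l\times l$ block $T$ of $g$, because $T$ determines the double coset of $g$. We call this compression the \emph{matrix Gegenbauer function} $C_\tau(T)$. For $l=1$ these are the normalized Gegenbauer polynomials. For $n=\infty$ they are the Schur functors $S_\mu(T)$, where $\mu$ is a partition with at most $l$ rows (Section~\ref{sec:found}). For $l=0$ only the constant $1$ occurs.

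For $0\le j\le k$ fix a set $\mathcal R_j$ of representatives for the orbits of $O(k-j)$ on $\R^{(k-j)\times k}$. For $j=0$ we take the positive semidefinite matrices. Put
\[
\cA_j=\Bigl\{A=\begin{psmallmatrix}A'\\A''\end{psmallmatrix}\in\R^{k\times k}:\ A''\in\mathcal R_j,\ \rank A=j+\rank A''\Bigr\}.
\]
The group $O(j)$ acts on $\cA_j$ through the upper block $A'$. Let $F\subseteq\spn X\cap\spn Y$ be a subspace of dimension $j$, spanned by a $j$-frame $e$. Then
\begin{equation}\label{eq:coord}
X=eA'+uA'',\qquad Y=eB'+vB''
\end{equation}
with unique $A,B\in\cA_j$ and some $(k-j)$-frames $u,v$ in $F^\perp$. For $F=0$ these are polar decompositions.

\begin{theorem}[Characterization of all isotropic kernels]\label{thm:main}
Let $k\ge1$ and $\max(2k+1,4)\le d\le\infty$. For any function $K\colon\R^{d\times k}\times\R^{d\times k}\to\CC$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
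\item $K$ is an isotropic positive definite kernel.
\item With the coordinates \eqref{eq:coord} attached to each $F$,
\begin{equation}\label{eq:main}
K(X,Y)=\sum_{j=0}^k\ \sum_{\substack{F\subseteq\spn X\cap\spn Y\\ \dim F=j}}\ \sum_{\tau\in\Lambda(d-j,k-j)}\tr\bigl(C_\tau(v^Tu)\,\alpha_{j,\tau}(A,B)\bigr),
\end{equation}
where the $\alpha_{j,\tau}\colon\cA_j\times\cA_j\to\operatorname{End}(W_\tau)$ are positive definite kernels satisfying:
\begin{enumerate}[label=(\alph*)]
\item \textbf{Summability.} The sum \eqref{eq:main} is finite for $X=Y$. Its terms are then the nonnegative numbers $\tr\alpha_{j,\tau}(A,A)$.
\item \textbf{Rank condition.} $\tau(g)\alpha_{j,\tau}(A,B)=\alpha_{j,\tau}(A,B)$ for every $g\in O(d-j)$ that fixes $\spn A''\subseteq\R^{k-j}$ pointwise.
\item \textbf{Invariance.} $\alpha_{j,\tau}(hA,hB)=\alpha_{j,\tau}(A,B)$ for $h\in O(j)$.
\end{enumerate}
\end{enumerate}
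The series converges absolutely, its terms do not depend on the choice of $e,u,v$, and the kernels $\alpha_{j,\tau}$ are uniquely determined by $K$.
\end{theorem}

Condition (b) is void when $A$ is invertible. Continuous kernels have only the layer $j=0$, and for them the dimension may be lower.

\begin{theorem}[The continuous kernels]\label{thm:cont}
Let $k<d\le\infty$. A function $K$ is a continuous isotropic positive definite kernel on $\R^{d\times k}$ if and only if it has the form \eqref{eq:main} with $\alpha_{j,\tau}=0$ for $j\ge1$, where the $\alpha_{0,\tau}$ are continuous positive definite kernels satisfying (b) and $\sum_\tau\tr\alpha_{0,\tau}(A,A)$ converges locally uniformly. The $\alpha_{0,\tau}$ are unique.
\end{theorem}

\begin{remark}[One vector]
For $k=1$ we have $\cA_0=[0,\infty)$, and (b) says that $\alpha_n(0,s)=0$ for $n\ge1$. Thus Theorem~\ref{thm:cont} becomes \eqref{eq:BS}. For $d\ge4$, Theorem~\ref{thm:main} allows arbitrary summable $\alpha_n$ with this property. It also adds a term $\beta(r,s)$ when $x=re$ and $y=se$ are nonzero multiples of one unit vector. Here $\beta$ is any positive definite kernel on $\R\setminus\{0\}$ with $\beta(-r,-s)=\beta(r,s)$.
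\end{remark}

The source of the layers is a fact about representations. Let $\pi$ be any homomorphism from $O(d)$ to the unitary group of a complex Hilbert space $H$. For a closed subspace $V\subseteq\R^d$, let $H^V$ consist of the vectors $\xi$ for which $g\mapsto\pi(g)\xi$ is continuous on $O(V_0)$ for every finite dimensional $V_0\subseteq V$. This is a closed subspace of $H$. Let $Q_V$ be the orthogonal projection onto it.

\begin{theorem}[Product rule]\label{thm:product}
Let $V,W\subseteq\R^d$ be closed subspaces of finite codimension with $\dim V\ge3$ and $\dim W\ge2$. If they are not orthogonal to each other, then
\[
Q_VQ_W=Q_WQ_V=Q_{V+W}.
\]
If they are orthogonal, then $Q_V$ and $Q_W$ commute.
\end{theorem}

For certain infinite permutation groups, the projections onto \emph{fixed} vectors obey a similar identity, known as dissociation \cite{JT,BJJ}. Our passage from the identity to an orthogonal decomposition and to a de Finetti theorem follows that pattern. For $O(d)$ the identity for fixed vectors fails already in the standard representation, and continuous vectors are the correct replacement.

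\section{Lower dimensions}\label{sec:low}

When $d\le2k$, the spaces $(\spn X)^\perp$ and $(\spn Y)^\perp$ can be orthogonal, and the second case of the product rule produces new terms. To describe them we allow series over other groups.

\begin{definition}[Schoenberg series]\label{def:series}
Let $N$ be a compact group or $O(\infty)$, acting on a set $Z$ with orbit representatives $\cA$. A function $L$ on $Z\times Z$ is a \emph{Schoenberg series for $N$} if
\[
L(ga,hb)=\sum_\tau\tr\bigl(\tau(h^{-1}g)\,\alpha_\tau(a,b)\bigr)\qquad(g,h\in N,\ a,b\in\cA).
\]
Here $\tau$ runs through the classes of irreducible continuous unitary representations, and $\alpha_\tau$ is a positive definite kernel with values in the operators on the space of $\tau$. We require $\sum_\tau\tr\alpha_\tau(a,a)<\infty$, and $\tau(g)\alpha_\tau(a,b)=\alpha_\tau(a,b)$ whenever $ga=a$.
\end{definition}

\begin{definition}[Block system]
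Let $d<\infty$. A \emph{block system} $\cV$ is a nonempty set of pairwise orthogonal subspaces of $\R^d$, each of dimension at least $3$. Let $F_\cV$ be the orthogonal complement of their sum. Let $N_\cV$ be the compact group of all $U\in O(F_\cV^\perp)$ that permute the blocks. Let $Z_\cV$ be the set of $X\in\R^{d\times k}$ for which $(\spn X)^\perp$ lies in one of the blocks.
\end{definition}

\begin{theorem}[Characterization for $d\ge k+3$]\label{thm:blocks}
Let $k+3\le d<\infty$. A function $K$ is an isotropic positive definite kernel on $\R^{d\times k}$ if and only if $K=\sum_\cV K_\cV$, summed over all block systems, where
\begin{enumerate}[label=(\alph*),noitemsep]
\item $K_\cV$ is a Schoenberg series for $N_\cV$ on $Z_\cV\times Z_\cV$ and vanishes elsewhere;
\item $K_{U\cV}(UX,UY)=K_\cV(X,Y)$ for $U\in O(d)$;
\item $\sum_\cV K_\cV(X,X)<\infty$ for every $X$.
\end{enumerate}
\end{theorem}

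There are finitely many block systems up to rotation, and the stabilizer of $\cV$ is $O(F_\cV)\times N_\cV$. Since $N_\cV$ moves only the component of $X$ in $F_\cV^\perp$, the orbit representatives can be chosen as an $O(F_\cV)$-invariant set. Condition (b) then means that one prescribes $O(F_\cV)$-invariant coefficients for one system of each type and transports them to the others.

\begin{prop}[Sharpness]\label{prop:sharp}\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $k<d\le2k$, some isotropic positive definite kernel has no representation as in Theorem~\ref{thm:main}.
\item If $k\ge2$ and $d=k+2$, some isotropic positive definite kernel has no representation as in Theorem~\ref{thm:blocks}, even if blocks of every positive dimension are admitted.
\end{enumerate}
\end{prop}

So for $d>k\ge2$, formula \eqref{eq:main} describes all isotropic kernels exactly when $d>2k$. We do not classify the discontinuous kernels for $d\le k+2$. This range contains one pair with $d>2k$, namely $(k,d)=(1,3)$, which our method does not reach.

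\section{Examples of isotropic kernels on tuples}\label{sec:ex}

\begin{example}[Gaussian kernel]
Let $d=\infty$ and $K(X,Y)=\exp(-\frac12\|X-Y\|^2)$, with the Frobenius norm. Schur--Weyl duality gives $(\tr M)^n=\sum_{|\mu|=n}f^\mu\tr S_\mu(M)$, where $f^\mu$ counts the standard tableaux of shape $\mu$. Taking $M=Y^TX=Bv^TuA$, we find
\[
\alpha_{0,\mu}(A,B)=\frac{f^\mu}{|\mu|!}\,e^{-(\|A\|^2+\|B\|^2)/2}\,S_\mu(A)S_\mu(B).
\]
\end{example}

\begin{example}[Infinitely many common lines]
Let $k\ge2$, enumerate $\mathbb Q^k\setminus\{0\}$ as $c_1,c_2,\dots$, and put
\[
K(X,Y)=\sum_n2^{-n}\,\mathbf 1[Xc_n=Yc_n\ne0].
\]
Only the layer $j=1$ and the trivial representation occur. The $n$-th term belongs to the line $F=\R Xc_n$, so the sum over $F$ in \eqref{eq:main} can be infinite.
\end{example}

\begin{example}[A non-measurable kernel valid in all dimensions]
Let $k=2$ and let $\chi$ be a discontinuous character of $\R/2\pi\mathbb Z$. Put $K(X,Y)=\operatorname{Re}\chi(\theta)$ if $X$ has rank two and $Y$ arises by rotating $X$ through the angle $\theta$ in its own plane. Put $K(X,Y)=0$ otherwise. This kernel is positive definite on each circle of rotated pairs, hence everywhere. It belongs to the layer $j=2$ and is not Borel measurable.

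More generally, any positive definite function $\varphi$ on the \emph{discrete} group $O(k)$ gives a coefficient of the top layer, equal to $\varphi(B^{-1}A)$ for $A,B\in O(k)$ and zero elsewhere.
\end{example}

\section{Application: A de Finetti theorem for isotropic random functions}\label{sec:app}

The passage to tuples gives information on random functions of a single vector that their covariance does not contain. Let $\rf=(\rf(x))_{x\in\R^d}$ be a complex random function, realized as the coordinate process on the product space $\Omega$. We assume only that its law is $O(d)$-invariant.

\begin{theorem}[Conditional independence]\label{thm:definetti}
Let $4\le d\le\infty$. There is a $\sigma$-field $\cG$ such that
\begin{enumerate}[label=(\alph*),noitemsep]
\item for bounded Borel $\psi$, the map $x\mapsto\E[\psi(\rf(x))\mid\cG]$ is mean-square continuous on every sphere around the origin;
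\item if $x_1,\dots,x_m$ are linearly independent and $m<d$, then $\rf(x_1),\dots,\rf(x_m)$ are conditionally independent given $\cG$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi$ be the action on $H=L^2(\Omega)$ that substitutes $\rf(Ux)$ for $\rf(x)$, and put $Q=Q_{\R^d}$. The range of $Q$ is closed, contains the constants, and is stable under conjugation and $\xi\mapsto|\xi|$. Hence it equals $L^2(\cG)$ for a $\sigma$-field $\cG$, and $Q=\E[\,\cdot\mid\cG]$. Since $Q$ commutes with $\pi$, we have $Q\psi(\rf(Ux))=\pi(U)Q\psi(\rf(x))$. This gives (a), where for $d=\infty$ we use Lemma~\ref{lem:strong} with $F=0$ and $S=\R x$.

For (b), let $V=x_m^\perp$ and $W=\{x_1,\dots,x_{m-1}\}^\perp$. Then $\dim V\ge3$, $\dim W\ge2$, $V\cap W\ne0$ and $V+W=\R^d$. So $Q_WQ_V=Q$ by Theorem~\ref{thm:product}. For bounded Borel functions $\psi_i$ put $\xi=\prod_{i<m}\psi_i(\rf(x_i))$ and $\eta=\psi_m(\rf(x_m))$. For $G\in\cG$ we have $\bar\xi\in H^W$ and $\mathbf 1_G\eta\in H^V$. Therefore
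\[
\E[\mathbf 1_G\,\xi\eta]=\langle Q_WQ_V(\mathbf 1_G\eta),\bar\xi\rangle=\E[\mathbf 1_G\,(Q\xi)(Q\eta)].
\]
Induction on $m$ finishes the proof.
\end{proof}

\begin{remark}[Both hypotheses in (b) are needed]
Let $d<\infty$. Let $\chi$ be a Haar distributed character of the discrete additive group of symmetric matrices, and put $\rf(x)=\chi(xx^T-\|x\|^2\mathrm{Id}/d)$. The values at non-parallel unit vectors are orthonormal in $L^2$. Hence $\E[\rf(x)\mid\cG]=0$ on the unit sphere for every $\cG$ satisfying (a). But the product of $\rf$ over an orthonormal basis is $1$, so (b) fails for $m=d$. The same argument with a Haar distributed character $\rf$ of the discrete group $\R^d$, and three unit vectors with sum zero, shows that linear independence is needed.
\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Recapitulation of foundations}\label{sec:found}

Inner products are linear in the first argument. Every positive definite kernel has the form $\langle\Phi(z),\Phi(z')\rangle$ for a feature map $\Phi$ whose values span a dense subspace of a Hilbert space $H$. If the kernel is invariant under a group, then $\pi(g)\Phi(z)=\Phi(gz)$ defines a unitary representation on $H$.

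Every continuous unitary representation of a compact group is a direct sum of irreducible ones. By the theorem of Kirillov and Olshanski \cite{Ols,Neeb}, the same holds for $O(\infty)$. Its irreducible representations are the Schur modules $S_\mu(\ell^2_\CC)\subseteq(\ell^2_\CC)^{\otimes|\mu|}$. The vectors fixed by $O((\R^l)^\perp)$ form $S_\mu(\CC^l)$, which gives $C_\mu(T)=S_\mu(T)$. The next lemma is a form of Bochner's expansion \cite{Boc}.

\begin{lemma}[Schoenberg series]\label{lem:series}
In the setting of Definition~\ref{def:series}, $L$ is a Schoenberg series if and only if it is an $N$-invariant positive definite kernel such that $g\mapsto L(gz,z')$ is continuous for all $z,z'$. The coefficients are unique, and every family $(\alpha_\tau)$ with the stated properties defines such a kernel.
\end{lemma}

\begin{proof}
For a kernel with these properties, $\pi$ is continuous. So $H$ is a direct sum, over $\tau$, of spaces of Hilbert--Schmidt operators from a multiplicity space into the space of $\tau$, and $N$ acts by left multiplication. Write $\Phi(a)=(\phi_\tau(a))_\tau$. Then $\alpha_\tau(a,b)=\phi_\tau(a)\phi_\tau(b)^*$ has the required properties.

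Conversely, factor given coefficients as $\alpha_\tau(a,b)=\phi_\tau(a)\phi_\tau(b)^*$. The two conditions show that $\Phi(ga)=(\tau(g)\phi_\tau(a))_\tau$ is a well-defined vector in a continuous representation. This is a feature map for the series.

By Schur's lemma and the bicommutant theorem, the operators $\bigoplus_\tau\tau(g)$ span an ultraweakly dense subspace of the bounded block diagonal operators. Hence $L$ determines the trace class operator $\bigoplus_\tau\alpha_\tau(a,b)$.
\end{proof}

A \emph{mean} on a set is a positive linear functional $\nu$ on all bounded functions with $\nu(1)=1$. A subscript indicates the variable. By the Riesz theorem, a bounded family $(\xi_y)$ in $H$ has a barycenter $\nu(\xi)$ with $\langle\nu(\xi),\eta\rangle=\nu_y\langle\xi_y,\eta\rangle$ for all $\eta\in H$. For two means and two bounded families this gives
\begin{equation}\label{eq:fubini}
\mu_s\nu_y\langle\xi_y,\eta_s\rangle=\langle\nu(\xi),\mu(\eta)\rangle=\nu_y\mu_s\langle\xi_y,\eta_s\rangle.
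\end{equation}
The abelian group $\R^n$ carries a translation invariant mean $\mathfrak m$. For bounded $\psi$ with bounded support put $I(\psi)=\mathfrak m_x\sum_{z\in\mathbb Z^n}\psi(x+z)$. This functional is positive and translation invariant, and it has the value $1$ on the indicator of $[0,1)^n$. It therefore assigns to the indicator of every box its volume.

\subsection{An automatic continuity lemma}

The first step below is an almost orthogonality argument of the kind used for Radon transforms and point-line incidences. The second exchanges two averages, in the spirit of Grothendieck's double limit property.

\begin{lemma}\label{lem:key}
Let $D\subset\R^2$ be the open unit disc. Let $\xi,\eta$ be maps from $D$ to the closed unit ball of a Hilbert space, with $\langle\xi(a),\eta(b)\rangle=f(a\cdot b)$ for all $a,b\in D$. Then $f$ is continuous on $(-1,1)\setminus\{0\}$.
\end{lemma}

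\begin{proof}
Since $\eta(b)$ may be replaced by $\eta(-b)$, it suffices to treat an interval $[t_0,t_1]\subset(0,1)$. Extend $f$ and $\eta$ by zero. Fix $\rho\in(t_1,1)$ and put $p=(0,1)\in\R^2$. Choose a closed axis-parallel square $S\subset D$ and an arc $\Gamma$ of unit vectors, both so close to $p$ that $n\cdot b\ge\rho$ and $n\cdot p\ge\rho$ for all $n\in\Gamma$ and $b\in S$. Let $\varepsilon>0$.

\medskip\noindent\textbf{Step 1.} \emph{There are a mean $\nu$ on $[\rho,1/\rho]$ and $\delta>0$ such that}
\begin{equation}\label{eq:step1}
|\nu_yf(t+sy)-f(t)|\le\varepsilon\qquad\text{for all }t\in[t_0,t_1],\ |s|\le\delta.
\end{equation}
For bounded vector-valued functions on $\R^2$ with bounded support, put
\[
[G,G']=|S|^{-1}I\bigl(b\mapsto\langle G(b),G'(b)\rangle\bigr).
\]
This form is positive semidefinite and invariant under the shifts $\theta_hG=G(\cdot-h)$. In its seminorm, $\|\eta\|^2\le4/|S|$. Choose distinct $n_1,\dots,n_m\in\Gamma$, and for $t\in[t_0,t_1]$ set
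\[
G_i(b)=\mathbf 1_S(b)\,\xi\Bigl(\frac{t\,n_i}{n_i\cdot b}\Bigr),\qquad G=\frac1m\sum_{i=1}^mG_i.
\]
The argument of $\xi$ has length at most $t_1/\rho<1$, and $\|G_i\|\le1$. Implied constants below may depend on $S$ and the $n_i$, but not on $t$.

If $v\perp n_i$, then $\theta_vG_i$ and $G_i$ agree on $S\cap(S+v)$. Hence $\|\theta_vG_i-G_i\|=O(|v|^{1/2})$. For $i\ne j$, any $h\in\R^2$ splits as $h=v+w$ with $v\perp n_i$, $w\perp n_j$ and $|v|+|w|=O(|h|)$. Thus
\[
[\theta_hG_i,G_j]=[\theta_vG_i,\theta_{-w}G_j]=[G_i,G_j]+O(|h|^{1/2}).
\]
Applying this to $h$ and $-h$, we obtain for $i\ne j$
\[
[\theta_hG_i-G_i,\theta_hG_j-G_j]=2[G_i,G_j]-[\theta_hG_i,G_j]-[\theta_{-h}G_i,G_j]=O(|h|^{1/2}).
\]
The terms with $i=j$ are at most $4$, so
\begin{equation}\label{eq:small}
\|\theta_hG-G\|^2\le4/m+O(|h|^{1/2}).
\end{equation}
Define a mean on $[\rho,1/\rho]$, independent of $t$, by
\[
\nu(\psi)=\frac1{m|S|}\sum_{i=1}^mI\Bigl(b\mapsto\mathbf 1_S(b)\,\psi\Bigl(\frac{n_i\cdot p}{n_i\cdot b}\Bigr)\Bigr).
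\]
Let $h=(s/t)p$, with $s$ so small that $S+h\subset D$. For $b\in S$ we then have $\langle G_i(b),\eta(b+h)\rangle=f\bigl(t+s\frac{n_i\cdot p}{n_i\cdot b}\bigr)$. Therefore
\[
[\theta_hG-G,\eta]=\nu_yf(t+sy)-f(t).
\]
Now \eqref{eq:step1} follows from \eqref{eq:small} and the Cauchy--Schwarz inequality, on taking first $m$ large and then $\delta$ small.

\medskip\noindent\textbf{Step 2.} Choose $\gamma>0$ with $t_1+\gamma^2/\rho^2<1$, and decrease $\delta$ until $t_1+\delta^2/\gamma^2<1$. For $y\in[\rho,1/\rho]$ and $|s|\le\delta$,
\[
f(t+sy)=\bigl\langle\xi(\sqrt t,\gamma y),\eta(\sqrt t,s/\gamma)\bigr\rangle.
\]
Let $\mu(\psi)=(2\delta)^{-1}I(\mathbf 1_{[-\delta,\delta]}\psi)$, now with the functional $I$ on $\R$. By \eqref{eq:fubini},
\[
f_\varepsilon(t):=\mu_s\nu_yf(t+sy)=\nu_y\mu_sf(t+sy).
\]
The first expression and \eqref{eq:step1} give $|f_\varepsilon-f|\le\varepsilon$ on $[t_0,t_1]$. In the second, for fixed $y$, replacing $t$ by $t'$ shifts the variable $s$ by $(t'-t)/y$. Since $|f|\le1$ and $I$ is translation invariant, this changes $\mu_sf(t+sy)$ by at most $|t-t'|/(\rho\delta)$. So $f_\varepsilon$ is Lipschitz, and $f$ is a uniform limit of continuous functions on $[t_0,t_1]$.
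\end{proof}

\subsection{The product rule}

From the definition, $\pi(g)Q_V\pi(g)^{-1}=Q_{gV}$, and $Q_W\le Q_V$ when $V\subseteq W$. In particular $Q_V$ commutes with $\pi(O(V))$ and with $\pi(O(V^\perp))$.

\begin{lemma}[Hyperplanes]\label{lem:hyper}
Let $V$ be a hyperplane in a subspace $M$ with $4\le\dim M<\infty$. If $\xi\in H^V\ominus H^M$, $g\in O(M)$ and $gV\ne V$, then $\langle\pi(g)\xi,\xi\rangle=0$.
\end{lemma}

\begin{proof}
Restrict $\pi$ to $O(M)$ and to $H\ominus H^M$. We may then assume that $H^M=0$.

\emph{Fixed vectors.} Suppose first that $\xi$ is a unit vector fixed by $O(V)$. Let $x_0\in M$ be a unit normal of $V$. On the unit sphere of $M$ define $\Psi(hx_0)=\pi(h)\xi$. Then $\langle\Psi(x),\Psi(y)\rangle=f(x\cdot y)$ for some $f$, and we must show that $f=0$ on $(-1,1)$. For $a,b\in D$ the unit vectors
\[
\bigl(a,\sqrt{1-|a|^2},0\bigr),\qquad\bigl(b,0,\sqrt{1-|b|^2}\bigr)
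\]
of $\R^4\subseteq M$ have inner product $a\cdot b$. By Lemma~\ref{lem:key}, $f$ is continuous outside $\{-1,0,1\}$, hence Borel.

It follows that $x\mapsto\langle\Psi(x),\eta\rangle$ is Borel for $\eta$ in the closed span of the $\Psi(y)$, and thus for all $\eta$. For continuous $\psi$ we can therefore form the weak integral $\Psi(\psi)=\int\psi(x)\Psi(x)\,dx$ over the sphere. It satisfies $\|\Psi(\psi)\|\le\|\psi\|_1$ and $\pi(h)\Psi(\psi)=\Psi(\psi\circ h^{-1})$. So it lies in $H^M=0$. Hence $f=0$ almost everywhere, and by continuity on all of $(-1,1)\setminus\{0\}$.

Finally choose infinitely many unit vectors $y_i\perp x_0$ with pairwise inner products in $(0,1)$. The $\Psi(y_i)$ are orthonormal, and each has inner product $f(0)$ with $\xi$. Bessel's inequality gives $f(0)=0$.

\emph{Continuous vectors.} Let $\lambda$ be the regular representation on $L^2(O(M))$. If $\zeta$ is a continuous vector for $\pi\otimes\lambda$, it is also continuous for $\pi(h)\otimes1=(1\otimes\lambda(h)^{-1})(\pi(h)\otimes\lambda(h))$. Its coefficients in an orthonormal basis of $L^2(O(M))$ then lie in $H^M$, so $\zeta=0$. Thus the first part applies to $\pi\otimes\lambda$.

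For $\xi\in H^V$ and $\phi\in L^2(O(M))$, the vector $\zeta_\phi=\int_{O(V)}\pi(h)\xi\otimes\lambda(h)\phi\,dh$ is fixed by $O(V)$. Write $c(U)=\langle\pi(U)\xi,\xi\rangle$. The first part and polarization give
\[
0=\langle(\pi\otimes\lambda)(g)\zeta_\phi,\zeta_{\phi'}\rangle=\iint_{O(V)^2}c(h'gh)\,\langle\lambda(h'gh)\phi,\phi'\rangle\,dh\,dh'.
\]
The function $(h,h')\mapsto c(h'gh)$ is continuous, so the restriction of $c$ to the compact set $O(V)gO(V)$ is continuous. By the theorems of Tietze and Peter--Weyl, $\bar c$ is on this set a uniform limit of linear combinations of functions $\langle\lambda(\cdot)\phi,\phi'\rangle$. Hence $\iint|c(h'gh)|^2\,dh\,dh'=0$, and $c(g)=0$.
\end{proof}

Fix a closed subspace $M$. For closed $V\subseteq M$ of finite codimension in $M$, define the projection
\[
E_V=Q_V-\bigvee_{V\subsetneq V'\subseteq M}Q_{V'}.
\]
It satisfies $\pi(g)E_V\pi(g)^{-1}=E_{gV}$ for $g\in O(M)$.

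\begin{lemma}[Pure parts]\label{lem:pure}
We have $Q_V=\bigvee_{V\subseteq V'\subseteq M}E_{V'}$. If $V\ne V'$ and $Q_VQ_{V'}=Q_{V+V'}$, then $E_VE_{V'}=0$.
\end{lemma}

\begin{proof}
The first claim follows by induction on the codimension. For the second, $E_VE_{V'}=E_VQ_{V+V'}E_{V'}$, and $V+V'$ strictly contains $V$ or $V'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
If $V\perp W$, then $Q_V$ commutes with $\pi(O(W))$. So it maps $H^W$ into itself and commutes with $Q_W$.

For the other case we use two facts about the rotations $g_s$, $0\le s\le1$, of a plane $P$ through the angle $s$.
\begin{enumerate}[label=(R\arabic*)]
\item \emph{If $P$ is neither contained in $V$ nor orthogonal to it, the spaces $g_sV$ are distinct.} Indeed, if $g_sV=V$ with $s>0$, then $(g_s-1)V$ is a nonzero $g_s$-invariant subspace of $P\cap V$, and so equals $P$.
\item \emph{If the vectors $\pi(g_s)\xi$ are pairwise orthogonal, then $Q_W\xi=0$ for every $W\supseteq P$.} Indeed, $\pi(g_s)\xi\to0$ weakly as $s\downarrow0$, while $Q_P\pi(g_s)\xi=\pi(g_s)Q_P\xi\to Q_P\xi$. So $Q_P\xi=0$.
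\end{enumerate}
It suffices to prove $Q_WQ_V=Q_{V+W}$, as the other order follows by taking adjoints. In the first two steps $V$ and $W$ are finite dimensional, of any codimension.

\medskip\noindent\textbf{Step 1: $V\cap W\ne0$.} We use induction on $\dim(V+W)-\dim V$. The case $W\subseteq V$ is trivial. Otherwise let $P$ be spanned by a nonzero vector of $V\cap W$ and a vector of $W\setminus V$. Then $V$ is a hyperplane in $M=V+P$. By (R1), Lemma~\ref{lem:hyper} and (R2), $Q_W$ vanishes on $H^V\ominus H^M$. Hence $Q_WQ_V=Q_WQ_M$, and this equals $Q_{V+W}$ by induction.

\medskip\noindent\textbf{Step 2: $V\not\perp W$.} Form the pure parts in $M=V+W$. Let $V\subseteq V'\subsetneq M$. Then $W$ lies in neither $V'$ nor $V'^\perp$, so it contains a vector outside both. Let $P\subseteq W$ be a plane through this vector. The spaces $g_sV'$ are distinct by (R1). They all contain $V'\cap P^\perp$, which is nonzero because $\dim V'\ge3$. By Step~1 and Lemma~\ref{lem:pure}, the projections $E_{g_sV'}$ are pairwise orthogonal. Now (R2) gives $Q_WE_{V'}=0$.

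Again by Step~1 and Lemma~\ref{lem:pure}, $Q_V$ is the orthogonal sum of these $E_{V'}$ and of $E_M=Q_M$. Hence $Q_WQ_V=Q_M$.

\medskip\noindent\textbf{Step 3: $d=\infty$.} The projection $Q_V$ is the strong limit of the decreasing net $Q_{V_0}$ over finite dimensional $V_0\subseteq V$, and likewise for $W$. The space $V+W$ is closed, and each of its finite dimensional subspaces lies in some $V_0+W_0$. So we may pass to the limit in $Q_{W_0}Q_{V_0}=Q_{V_0+W_0}$.
\end{proof}

In infinite dimension we also need continuity on the whole group.

\begin{lemma}\label{lem:strong}
Let $F\subseteq S$ be finite dimensional subspaces of $\R^d$, and let $\xi\in H^{F^\perp}$ be fixed by $O(S^\perp)$. Then $g\mapsto\pi(g)\xi$ is continuous on $O(F^\perp)$.
\end{lemma}

\begin{proof}
Only $d=\infty$ needs an argument. Put $S'=S\ominus F$, and fix $M$ with $S'\subseteq M\subseteq F^\perp$ and $\dim M=2\dim S'$. Given $g\in O(F^\perp)$, choose $h\in O(S^\perp)$ with $hgS'\subseteq M$, and then $g'\in O(M)$ that agrees with $hg$ on $S$. We have
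\[
\|\pi(g)\xi-\xi\|=\|\pi(g')\xi-\xi\|,\qquad\|g'x-x\|=\|gx-x\|\quad(x\in S).
\]
As $g\to1$, every cluster point of $g'$ in the compact group $O(M)$ fixes $S$ pointwise, and hence fixes $\xi$. Since $\xi\in H^M$, the first quantity tends to zero.
\end{proof}

\subsection{Proofs for the main part}

\subsubsection{Section~\ref{sec:main}: Characterization of isotropic kernels}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Reformulation.} This paragraph and the next use only $d>k$. Let $Z_F=\{X:F\subseteq\spn X\}$, and first take $F=\R^j$. Padded with zero rows, $\cA_j$ is a set of orbit representatives for $O(F^\perp)\cong O(d-j)$ on $Z_F$. The stabilizer of $A$ is the group in (b), which contains $O((\R^k)^\perp)$. So the coefficients of a Schoenberg series on $Z_F$ have range in $W_\tau$, and by Hermitian symmetry they vanish on $W_\tau^\perp$. If $X=gA$ and $Y=hB$, the upper left block of $h^{-1}g\in O(d-j)$ is $v^Tu$, where $u,v$ are the first $k-j$ columns of $g,h$. Thus the Schoenberg series on $Z_F$ are exactly the innermost sums in \eqref{eq:main}. By the uniqueness in Lemma~\ref{lem:series}, such a series is $O(j)$-invariant exactly when (c) holds. The stabilizer of $F$ is $O(j)\times O(d-j)$, so this is the condition for transporting it consistently to all subspaces of dimension $j$.

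Consequently (ii) says that $K=\sum_{\dim F\le k}K_F$, where
\begin{equation}\label{eq:family}
\begin{gathered}
K_F\text{ is a Schoenberg series for }O(F^\perp)\text{ on }Z_F\times Z_F\text{ and zero elsewhere},\\
K_{UF}(UX,UY)=K_F(X,Y),\qquad\sum\nolimits_FK_F(X,X)<\infty.
\end{gathered}
\end{equation}
The families $(K_F)$ and $(\alpha_{j,\tau})$ determine each other. Applied to one $\tau$ at a time, this also shows that the terms of \eqref{eq:main} do not depend on $e,u,v$.

\medskip\noindent\textbf{(ii) $\Rightarrow$ (i).} Each term is positive definite by Lemma~\ref{lem:series}. The sum converges absolutely by the Cauchy--Schwarz inequality, and it is isotropic by \eqref{eq:family}.

\medskip\noindent\textbf{(i) $\Rightarrow$ (ii).} Let $\Phi$ and $\pi$ be the feature map and representation of $K$, and form the pure parts in $M=\R^d$. If $\dim F,\dim F'\le k$, then $F^\perp$ and $F'^\perp$ have dimension at least $3$. They intersect nontrivially because $d>2k$. By Theorem~\ref{thm:product} and Lemma~\ref{lem:pure}, the projections $E_{F^\perp}$ with $\dim F\le k$ are pairwise orthogonal.

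The vector $\Phi(X)$ is fixed by $O((\spn X)^\perp)$, so it lies in $H^{(\spn X)^\perp}$. With $\Phi_F=E_{F^\perp}\Phi$, Lemma~\ref{lem:pure} gives the orthogonal sum
\[
\Phi(X)=\sum_{F\subseteq\spn X}\Phi_F(X),
\]
and $\Phi_F(X)=0$ for the other $F$. Put $K_F(X,Y)=\langle\Phi_F(X),\Phi_F(Y)\rangle$. Then $K=\sum_FK_F$, and the second line of \eqref{eq:family} holds because $\pi(U)\Phi_F(X)=\Phi_{UF}(UX)$. For $X\in Z_F$ the vector $\Phi_F(X)$ lies in $H^{F^\perp}$ and is fixed by $O((\spn X)^\perp)$. Lemmas~\ref{lem:strong} and~\ref{lem:series} now give the first line.

\medskip\noindent\textbf{Uniqueness.} Let $(K_F)$ and $(K'_F)$ satisfy \eqref{eq:family} and have the same sum. Fix $F$, and assume inductively that they agree for all proper subspaces of $F$. Let $X,Y\in Z_F$. Choose $M\subseteq F^\perp$ of dimension $2(k-\dim F)$ containing $\spn X\ominus F$ and $\spn Y\ominus F$. For $g\in SO(M)$, the condition $\spn(gX)\cap\spn Y=F$ says that a certain Gram determinant is nonzero. This determinant is analytic in $g$ and not identically zero, so the condition holds on a dense set.

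For such $g$, only subspaces of $F$ contribute to $K(gX,Y)$. Hence $K_F(gX,Y)=K'_F(gX,Y)$. Both sides are continuous in $g$ by Lemma~\ref{lem:series}, so they agree at $g=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $K$ be continuous. By Lemma~\ref{lem:series} it is a Schoenberg series for $O(d)$ with unique coefficients, which is the layer $j=0$ of \eqref{eq:main}. The feature map is continuous, hence so are its components $\phi_\tau$ and the kernels $\alpha_{0,\tau}$. Dini's theorem gives the locally uniform convergence of $\sum_\tau\tr\alpha_{0,\tau}(A,A)=K(A,A)$.

Conversely, the series is an isotropic positive definite kernel, and $\pi$ is continuous, by Lemma~\ref{lem:series}. By the Cauchy--Schwarz inequality, $K(A,B)=\sum_\tau\tr\alpha_{0,\tau}(A,B)$ converges locally uniformly on $\cA_0\times\cA_0$. So $\Phi$ is continuous on $\cA_0$. Let $X_i=u_iA_i\to X=uA$ be polar decompositions. Then $A_i\to A$, and
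\[
\|\Phi(X_i)-\Phi(u_iA)\|=\|\Phi(A_i)-\Phi(A)\|\to0.
\]
Moreover $u_i\to u$ on $\spn A$. Hence $u_iA=g_iX$, where $g_i$ is a product of at most $k$ plane rotations whose angles tend to zero. So $\Phi(u_iA)\to\Phi(X)$, and $K$ is continuous.
\end{proof}

\subsubsection{Section~\ref{sec:low}: Lower dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Sufficiency follows from Lemma~\ref{lem:series} and the Cauchy--Schwarz inequality. For necessity, form the pure parts in $\R^d$ for the representation of $K$. By Theorem~\ref{thm:product} the $Q_V$ with $\dim V\ge3$ commute, and therefore so do the $E_V$. By Lemma~\ref{lem:pure}, $E_VE_W=0$ unless $V=W$ or $V\perp W$. For a block system put
\[
P_\cV=\prod_{V\in\cV}E_V,\qquad D_\cV=P_\cV-\bigvee_{\cV'\supsetneq\cV}P_{\cV'}.
\]
The product $P_\cV P_{\cV'}$ equals $P_{\cV\cup\cV'}$ if the union is a block system, and is zero otherwise. A block system has at most $d/3$ members. So the proof of Lemma~\ref{lem:pure} shows that the $D_\cV$ are pairwise orthogonal and that $E_V=\sum_{\cV\ni V}D_\cV$.

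Since $\dim(\spn X)^\perp\ge3$, it follows that
\[
\Phi(X)=\sum_{V\supseteq(\spn X)^\perp}E_V\Phi(X)=\sum_{\cV:\,X\in Z_\cV}D_\cV\Phi(X).
\]
The kernels $K_\cV(X,Y)=\langle D_\cV\Phi(X),D_\cV\Phi(Y)\rangle$ therefore sum to $K$, vanish outside $Z_\cV\times Z_\cV$, and satisfy (b) and (c). The range of $D_\cV$ lies in $H^V$ for each $V\in\cV$. So its vectors are continuous for $\prod_{V\in\cV}O(V)$, which is an open subgroup of $N_\cV$. Lemma~\ref{lem:series} gives (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use the following observation. Let $L$ be one summand $K_F$ or $K_\cV$ in a representation of $K$, and let $g_s$ be the rotations of a plane, contained in the group of that summand. \emph{If $K(g_sX,X)=0$ for all small $s\ne0$, then $L(X,X)=0$.} Indeed, $K-L$ is positive definite, so for distinct small $s_i\to0$,
\[
\frac1{m^2}\sum_{i,j\le m}L(g_{s_i}X,g_{s_j}X)\le\frac{K(X,X)}m.
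\]
By Lemma~\ref{lem:series} the left side tends to $L(X,X)$ as $m\to\infty$.

Both kernels below are defined to be zero unless $X$ and $Y$ have rank $k$. For such $X$ write $V_X=(\spn X)^\perp$.

\medskip\noindent(i) Let $W_X$ be the span of the first $d-k$ columns of $X$, and put
\[
K(X,Y)=\mathbf 1\bigl[\{V_X,W_X\}=\{V_Y,W_Y\}\bigr].
\]
This kernel is isotropic and positive definite. Suppose it has a representation \eqref{eq:family}. If $F\subsetneq\spn X$, rotate the plane spanned by nonzero vectors of $V_X$ and of $\spn X\ominus F$. For small $s\ne0$ the space $g_sV_X$ differs from both $V_X$ and $W_X$. The observation gives $K_F(X,X)=0$. Hence $K(X,Y)\ne0$ forces $\spn X=\spn Y$. But if $U\in O(d)$ exchanges $V_X$ and $W_X$, then $K(X,UX)=1$ and $\spn(UX)\ne\spn X$.

\medskip\noindent(ii) Let $u_1,u_2$ be the Gram--Schmidt vectors of the first two columns of $X$, and let $M_X=\R u_1\oplus\R u_2\oplus V_X$. Exactly two orthogonal complex structures on this four-dimensional space send $u_1$ to $u_2$, and both preserve $V_X$. Extend them by zero to operators $J_X^\pm$ on $\R^d$, and put
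\[
K(X,Y)=\#\bigl(\{J_X^+,J_X^-\}\cap\{J_Y^+,J_Y^-\}\bigr).
\]
This kernel is isotropic. It is positive definite, being an inner product of indicator functions.

Suppose that $K=\sum_\cV K_\cV$, and that $\cV$ has a block $V\supsetneq V_X$. Rotate the plane $P$ spanned by nonzero vectors $v\in V_X$ and $x\in V\ominus V_X$. Since $J_X^\pm v$ is nonzero and orthogonal to $P$, the range $P$ of $g_s-1$ is not invariant under $J_X^\pm$. So for small $s\ne0$, the operator $g_sJ_X^\pm g_s^{-1}$ differs from $J_X^\pm$, and by continuity also from $J_X^\mp$. The observation gives $K_\cV(X,X)=0$.

Thus $K(X,Y)\ne0$ forces $V_X$ and $V_Y$ to be blocks of one system, hence equal or orthogonal. However, the unitary group of $(M_X,J_X^+)$ is transitive on complex lines. It contains an element $U$ for which $UV_X$ is neither equal nor orthogonal to $V_X$, and $K(X,UX)\ge1$. This is a contradiction.
\end{proof}

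\end{document}
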